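\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}

\title{Frequency locking and its application to exactly optimal limit cycles for switched affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Limit-cycle methods for switched affine systems start from a periodic sequence of modes chosen in advance. This paper asks whether periodicity costs anything when an average switching loss is minimized and the steady state must stay within a distance $r$ of a target. A generic theorem is proved first. For any constraint with exponentially fading memory, the convex hull of the transition frequencies of admissible cycles is a locally constant rational polytope, except for $r$ in a closed set of Hausdorff dimension zero. It follows that, for every feasible $r$ outside such a set, one finite family of limit cycles contains an exact optimum for every loss that depends on consecutive modes. Optimality holds among all open-loop schedules for any compact set of plants with a positive disturbance bound. It holds among all controllers for an undisturbed plant whose admissible mode sequences contract. For such a plant, sufficiently accurate noisy data yield a finite certificate that a robust limit cycle is optimal among all controllers. Two examples show that neither the exceptional set nor, in the undisturbed case, the contraction assumption can be removed.
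\end{abstract}

\section{Introduction}

A switched affine system is steered by selecting one of finitely many affine modes at each sampling instant. Power converters are the standard example. The desired operating point is rarely an equilibrium of a mode, so the steady state is an oscillation. A recent line of work prescribes this oscillation. A periodic sequence of modes is fixed, and a controller is designed to reach the associated limit cycle, either from a model \cite{egidio,serieye,xu} or, as proposed by Seuret, Albea and Gordillo \cite{seuret}, from noisy data. The sequence is selected from a finite list or at a fixed length, and lengths up to ten are reported as practical in \cite{seuret}. This leaves a basic question open: \textit{Is some limit cycle as good as the best unrestricted switching law, and can this be verified from finitely many noisy measurements?}

The question is studied here for a specification that is common in power electronics \cite{geyer}. The steady state must remain within a tolerance $r$ of a target, and an average loss attached to the modes and their transitions, such as the switching frequency, is minimized.

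The general results known so far are approximate. Finite abstractions of incrementally stable switched systems \cite{girard,lecorronc} produce cycles after a relaxation of the specification, and periodic orbits approximate optimal averages at a superpolynomial rate \cite{bq}. Exact optimality of periodic orbits has been established in ergodic optimization for typical cost functions in infinite-dimensional spaces \cite{contreras,gsz,hkl}, which says nothing about a given plant and a given loss. For families with a single parameter, the results known to us rely on the order structure of the interval or the circle \cite{bousch,laurent,bdch}. The closest is due to Boyland, de Carvalho and Hall \cite{bdch}, who proved that the digit frequencies of $\beta$-expansions form a rational polytope for almost every $\beta$.

This paper shows that the tolerance alone is enough to make cycles exactly optimal, in any dimension and with any number of modes. No genericity is required of the plant or of the loss. The contributions are the following.
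\begin{itemize}
\item A locking theorem for every constraint on mode sequences that has exponentially fading memory (Theorem~\ref{th:lock}).
\item Exact optimality of finitely many limit cycles, for every feasible tolerance outside a closed set of Hausdorff dimension zero (Theorem~\ref{th:model}). The mode sequences that respect the tolerance are assumed to contract. This is automatic if the disturbance bound is positive, and the comparison is then with all open-loop schedules. For a single undisturbed plant, the comparison is with all controllers.
\item A data-driven certificate of optimality among all controllers, built on the linear matrix inequalities (LMIs) of \cite{seuret} (Theorem~\ref{th:data}). It exists if the undisturbed true plant satisfies the contraction assumption, the tolerance is feasible and not exceptional, and the data are accurate enough.
\end{itemize}

Section~2 proves the locking theorem. Sections~3 and~4 treat the model-based and data-driven problems. Section~5 explains how the optimal cycle is found, and Section~6 gives two examples.

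\medskip\noindent\textbf{Notations:} The set of modes is $\K=\{1,\dots,K\}$ with $K\ge2$, and $K\times K$ matrices are identified with vectors of $\R^D$, $D=K^2$. Norms are Euclidean or induced by the Euclidean norm. Cones are convex and contain $0$, and $P^*=\{a:\ a^\top x\ge0\ \forall x\in P\}$. A cone has \emph{height} at most $h\ge1$ if it is generated by integer vectors of norm at most $h$. By Cramer's rule, the dual of such a cone in $\R^d$ has height at most $C_dh^d$. For $\mathcal B\subset\R$, $|\mathcal B|_s$ is the infimum of $\sum_i|I_i|^s$ over countable covers of $\mathcal B$ by intervals $I_i$. A set has Hausdorff dimension zero if $|\mathcal B|_s=0$ for all $s\in(0,1]$. Shannon entropy is denoted by $\Ent$.

\section{Frequency locking}

\subsection{A generic theorem on constrained cycles}

A \emph{cycle} is a periodic map $\nu:\Z\to\K$ together with a period $N_\nu$, not necessarily the least one. Its \emph{count} $g(\nu)\in\Z^D$ has as entry $(i,j)$ the number of $t\in[0,N_\nu)$ with $\nu(t)=i$ and $\nu(t+1)=j$. Thus $g(\nu)/N_\nu$ lists the transition frequencies. For a finite word $u$, $g(u)$ counts consecutive pairs in the same way. A \emph{$k$-window} of a sequence is a block of $k$ consecutive letters.

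A set of words of length $k$ defines a graph, with an edge from $u$ to $u'$ when the last $k-1$ letters of $u$ are the first $k-1$ letters of $u'$. Its walks are the sequences whose $k$-windows belong to the set. Its \emph{circuits}, meaning closed walks without a repeated vertex, are cycles of length at most $K^k$. A closed walk splits into circuits. Any finite walk splits into circuits and fewer than $K^k$ remaining edges. Counts add up under these splittings.

\begin{definition}\label{def:fading}
A function $R$ from cycles to $[0,\infty]$ has \emph{fading memory} up to $\bar r>0$ if there are $m\ge1$, $\kappa\ge1$ and $\rho\in(0,1)$ with the following property. Whenever $k\ge m$, $r\le\bar r$, and each $k$-window of $\nu$ occurs in some cycle $\nu'$ with $R(\nu')\le r$, one has $R(\nu)\le r+\kappa\rho^k$.
\end{definition}

For such a function, define
\begin{equation}\label{eq:cone}
\C(r)=\text{the cone generated by }\{g(\nu):\ R(\nu)\le r\}\quad\text{for } r\le\bar r,
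\end{equation}
and set $\C(r)=\R^D$ for $r>\bar r$. The \emph{exceptional set} $E$ is the set of points at which $r\mapsto\C(r)$ is not locally constant. It is a closed subset of $[0,\bar r]$ that contains $\bar r$.

\begin{theorem}\label{th:lock}
If $R$ has fading memory up to $\bar r$, then the following statements hold.
\begin{itemize}
\item[(i)] $E$ has Hausdorff dimension zero.
\item[(ii)] There are $C,\gamma>0$ such that $\{r:\dist(r,E)\le\delta\}$ has Lebesgue measure at most $C\delta^\gamma$ for all $\delta\in(0,1]$.
\item[(iii)] For $r\in[0,\bar r]\setminus E$, the cone $\C(r)$ is generated by the counts of finitely many cycles with $R(\nu)<r$.
\end{itemize}
\end{theorem}

The proof isolates two properties of \eqref{eq:cone} that pass to quotients and faces, which allows an induction on the dimension.

\begin{definition}\label{def:reg}
Fix $q>0$ and a function $M$ on $(0,1)$ with $M(\epsilon)\ge1/\epsilon$. For $H\ge2$, a nondecreasing family of cones $\C(r)\subset\R^d$, $r\in\R$, is \emph{$H$-regular} if the following hold for every $r$.
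\begin{itemize}
\item[(P1)] For each $\delta\in(0,1]$, some cone of height at most $H\delta^{-q}$ lies between $\C(r)$ and $\C(r+\delta)$.
\item[(P2)] Let $\epsilon\in(0,1)$, $v\in\C(r)$, $\ell\in\Z^d$ with $\ell^\top v=1$, and $N\ge H\|\ell\|$. Then there are $\delta\in[N^{-M(\epsilon)},N^{-1}]$ and $z\in\Z^d$ such that
\[
0<\ell^\top z\le\delta^{-\epsilon},\qquad z\in\C(r+\delta),\qquad v-\delta^\epsilon z\in\C(r+\delta).
\]
\end{itemize}
\end{definition}

An $H$-regular family is $H'$-regular for all $H'\ge H$. If $\C(r)=\R^d$, then (P2) holds at $r$ with $\delta=N^{-M(\epsilon)}$ and a signed coordinate vector $z$.

\begin{lemma}\label{lem:reg}
If $R$ has fading memory, then the family \eqref{eq:cone} is $H$-regular for some $q$, $M$ and $H$.
\end{lemma}

\begin{proof}
\underline{\textit{Property (P1).}} If $r+\delta>\bar r$, take $\R^D$. Otherwise, let $k\ge m$ be minimal with $\kappa\rho^k\le\delta$, and form the graph of all $k$-windows of cycles with $R\le r$. Its circuits satisfy $R\le r+\delta$, and their counts generate a cone containing $\C(r)$. Their lengths are at most $K^k\le H\delta^{-q}$, where $q=\log K/\log(1/\rho)$ and $H=K^{m+1}\kappa^q$.

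\smallskip\noindent\underline{\textit{Property (P2): setting.}} We may assume $r\le\bar r$. By Carath\'eodory's theorem, $v$ is a nonnegative combination of at most $D$ counts. Hence there is a cycle $\nu$ with $R(\nu)\le r$ such that
\begin{equation}\label{eq:car}
n_0:=\ell^\top g(\nu)\ge1,\qquad v-g(\nu)/(Dn_0)\in\C(r).
\end{equation}
Choose an integer $p\ge1$ with $K^{3/p}\le\rho^{-\epsilon/4}$, and put
\[
k_0=\lceil C_\epsilon\log N\rceil,\qquad L=3^pk_0,\qquad h=\max_i|\ell_i|\le N,\qquad Q=2Lh.
\]
The constant $C_\epsilon$ is fixed at the end, and is large enough that $k_0\ge m$.

Define $S(0)=0$ and $S(t+1)-S(t)=\ell_{\nu(t),\nu(t+1)}$ for $t\in\Z$. The increments of $S$ are bounded by $h$, and $S(t+N_\nu)=S(t)+n_0$. The \emph{marks} $t_j=\min\{t:S(t)\ge jQ\}$, $j\in\Z$, therefore satisfy
\[
0\le S(t_j)-jQ<h,\qquad t_{j+1}-t_j\ge L,\qquad t_{j+n_0}=t_j+QN_\nu .
\]

\noindent\underline{\textit{A word that fits at many marks.}} Draw $j$ uniformly from $\{1,\dots,n_0\}$, and consider the $L$-window of $\nu$ that starts at $t_j$. For $i=0,\dots,p$, cut it into blocks of length $3^ik_0$, and let $\mathcal S_i$ be the sum of the entropies of these blocks. Since $0\le\mathcal S_i\le L\log K$, some $i<p$ has $\mathcal S_i-\mathcal S_{i+1}\le(L/p)\log K$. Put $k=3^ik_0$. Among the $L/(3k)$ blocks of level $i+1$, one then consists of three blocks $X,Y,Z$ of length $k$ with
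\[
\Ent(X)+\Ent(Y)+\Ent(Z)-\Ent(X,Y,Z)\le(3k/p)\log K .
\]
Let $U=(X,Z,g(XYZ))$. As $g(XYZ)$ takes at most $(3k)^D$ values, the mutual information of $Y$ and $U$ satisfies
\[
I(Y;U)\le\log(1/\tau),\qquad \tau:=K^{-3k/p}(3k)^{-D}.
\]
Writing $\mathsf p$ for the joint and marginal laws, Jensen's inequality gives
\[
\sum_{(y,u):\,\mathsf p(y,u)>0}\mathsf p(y)\mathsf p(u)
=\mathbb E\,\frac{\mathsf p(Y)\mathsf p(U)}{\mathsf p(Y,U)}\ge\exp(-I(Y;U))\ge\tau .
\]
So there is a single word $y$ such that $\mathsf p(y,U)>0$ at a fraction at least $\tau$ of the marks. At each of these marks, the word $XyZ$ occurs somewhere in $\nu$, and $g(XyZ)=g(XYZ)$.

\smallskip\noindent\underline{\textit{Cutting the cycle.}} Replace $Y$ by $y$ at all these marks. The replacements take place in disjoint $L$-windows. The new sequence has period $QN_\nu$ and count $Qg(\nu)$, and the increments of $S$ between marks are unchanged. Each of its $k$-windows either avoids the replaced blocks or lies in some $XyZ$, so it occurs in $\nu$.

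Cut the new sequence just before each inserted $y$. This gives $n_1\ge\tau n_0$ pieces per period. Each piece begins with $y$ and is followed by $y$, so repeating it periodically creates no new $k$-window. With $\delta=\kappa\rho^k$, the counts $z_1,\dots,z_{n_1}$ of the resulting cycles belong to $\C(r+\delta)$, and their sum is $Qg(\nu)$. At the cut that follows $t_j$, the cumulative sum differs from $jQ$ by less than $Lh=Q/2$. Hence every $\ell^\top z_i$ is a positive integer.

The mean of these integers is at most $Q/\tau$, so at least half of the $z_i$ satisfy $\ell^\top z_i\le2Q/\tau$. The sum $\bar z$ of these short pieces has $\ell^\top\bar z\ge\tau n_0/2$. By Carath\'eodory's theorem, one of them, say $z$, satisfies
\[
\bar z-\frac{\tau^2n_0}{4DQ}\,z\in\C(r+\delta).
\]
Moreover $Qg(\nu)-\bar z\in\C(r+\delta)$. Combining these facts with \eqref{eq:car} and setting $\Gamma=2DQ/\tau$, we obtain
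\[
0<\ell^\top z\le\Gamma,\qquad v-\Gamma^{-2}z\in\C(r+\delta),\qquad
\Gamma\le4D\,3^pk(3k)^DN\rho^{-\epsilon k/4}.
\]
Take $C_\epsilon$ large in terms of $\epsilon,K,m,\kappa,\rho$. Then $\Gamma\le\delta^{-\epsilon/2}$ and $\delta\le1/N$ for every $k\ge k_0$. Finally, $\delta\ge\rho^L\ge N^{-M(\epsilon)}$ for a suitable $M(\epsilon)\ge1/\epsilon$. This proves (P2).
\end{proof}

\begin{lemma}\label{lem:ind}
Fix $d\ge1$, $s\in(0,1]$, $q$ and $M$. There is a constant $C$ with the following property. For every $H$-regular family in $\R^d$, there is a set $\mathcal B$ with $|\mathcal B|_s\le1/H$ such that the family is constant on $[r-H^{-C},r+H^{-C}]$ for all $r\notin\mathcal B$.
\end{lemma}

\begin{proof}
A property that is monotone in $r$ changes at one point at most. It is therefore constant on $[r-\eta,r+\eta]$ for all $r$ outside an interval of length $2\eta$. For $d=1$, it suffices to apply this remark to the properties $1\in\C(r)$ and $-1\in\C(r)$. Let now $d\ge2$, and assume the lemma in dimension $d-1$. The argument has five steps.

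\smallskip\noindent\underline{\textit{Step 1: Quotients and faces.}} For each nonzero $z\in\Z^d$, fix an index $j$ with $z_j\ne0$. The integer map $\Lambda_zx=(z_jx_i-z_ix_j)_{i\ne j}$ has kernel $\R z$ and norm at most $\|z\|$. The family $\Lambda_z\C(r)$ is $H\|z\|$-regular, as is seen by mapping the generators in (P1) and applying (P2) to $\Lambda_z^\top\ell$.

Let $\pi_z$ delete the coordinate $j$. This map is injective on $z^\perp$. Put $\mathcal F_z(r)=\pi_z(\C(r)\cap z^\perp)$ if $z\in\C(r)^*$, and $\mathcal F_z(r)=\R^{d-1}$ otherwise. This family is $H$-regular. Indeed, the case $z\notin\C(r)^*$ is trivial. In the other case, use (P1), and apply (P2) to $\pi_z^\top\ell$. If $z\in\C(r+\delta)^*$, a sum of elements of $\C(r+\delta)$ is orthogonal to $z$ only if each term is, so both properties pass to the face. If not, $\mathcal F_z(r+\delta)$ is the whole space and the memberships are automatic.

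Let $H_z=(H\|z\|)^{b_d}$, where $b_d\ge1$ depends only on $d$ and is such that $\sum_{z\ne0}5/H_z\le1/H$ for all $H\ge2$. Apply the induction hypothesis to both families with parameter $H_z$, and apply the opening remark to the monotone properties listed below. This gives a constant $C_1\ge1$ and a set $\mathcal B$ with $|\mathcal B|_s\le1/H$ such that, for $r\notin\mathcal B$:
\begin{itemize}
\item[(a)] for every nonzero $z\in\Z^d$, the cones $\C+\R z$ and $\mathcal F_z$, and the properties $z\in\C$ and $z\in\C^*$, are constant within distance $(H\|z\|)^{-C_1}$ of $r$;
\item[(b)] the property that $\C$ contains a line is constant within distance $\eta_0=H^{-C_1}$ of $r$.
\end{itemize}
Fix $r\notin\mathcal B$. In the rest of the proof, constants in $O(\cdot)$ depend only on $d$, $q$ and $C_1$.

\smallskip\noindent\underline{\textit{Step 2: Reduction to pointed cones.}} Suppose that $\C(r)$ contains a line. By (b) and (P1), so does a cone of height $H^{O(1)}$ lying between $\C(r-\eta_0)$ and $\C(r-\eta_0/2)$. That cone contains $\R z$ for one of its nonzero generators $z$. Hence $\C=\C+\R z$ on $[r-\eta_0/2,\infty)$, and (a) gives the conclusion.

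Otherwise, $\C(r+\eta_0/2)$ lies in a pointed cone of height $H^{O(1)}$. The sum of $d$ independent integer generators of the dual cone is at least $1$ on every nonzero integer generator of this cone. A multiple of that sum gives $\ell\in\Z^d$ with
\begin{equation}\label{eq:ell}
\|\ell\|\le H^{O(1)},\qquad \ell^\top x\ge\|x\|\quad\forall x\in\C(r+\eta_0/2).
\end{equation}
Let $\epsilon$ be small in terms of $d,q,C_1$. Put $N=H^{1/\epsilon}\ge H\|\ell\|$ and $\delta_*=N^{-M(\epsilon)}/2$. By (P1), there is a polyhedral cone $P$ between $\C(r+\delta_*)$ and $\C(r+2\delta_*)$. It is pointed, so it is generated by its extreme rays. We will show that each of them lies in $\C(r-\delta_*)$. This gives $\C(r+\delta_*)=\C(r-\delta_*)$ and proves the lemma.

\smallskip\noindent\underline{\textit{Step 3: A short vector near a supporting hyperplane.}} Let $v$ span an extreme ray of $P$, with $\ell^\top v=1$ and thus $\|v\|\le1$. Since $d\ge2$, there is a unit vector $\xi\in P^*$ with $\xi^\top v=0$. By (P2) at $r+2\delta_*$ and by \eqref{eq:ell}, there are $\delta\in[2\delta_*,1/N]$ and a nonzero $z\in\Z^d$ with
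\[
\|z\|\le\delta^{-\epsilon},\qquad z\in\C(r+2\delta),\qquad v-\delta^\epsilon z\in\C(r+2\delta).
\]
Put $\alpha=1/(2C_1)$. Call a quantity \emph{moderate} if it is at most $\delta^{-O(\epsilon)}$, and \emph{negligible} if it is at most $\delta^{\alpha-O(\epsilon)}$. Since $2\le H\le\delta^{-\epsilon}$, constants, $H$, $\|\ell\|$ and $\|z\|$ are moderate. The number $\delta$ is negligible, and so is the product of a negligible and a moderate quantity. Only a bounded number of such estimates is used, so $\epsilon$ can be fixed to make every negligible quantity below smaller than $1/2$.

Round the entries of $\delta^{-\alpha}\xi$ to integers and add $d\ell$. By \eqref{eq:ell}, the resulting $a_0\in\Z^d$ satisfies
\[
\delta^{-\alpha}\xi^\top x\le a_0^\top x\le\delta^{-\alpha}\xi^\top x+2d\,\ell^\top x\qquad\forall x\in\C(r+\eta_0/2).
\]
The first inequality gives $a_0\in\C(r)^*$. If $a_0\neq0$, then $(H\|a_0\|)^{-C_1}\ge\delta^{1/2+O(\epsilon)}\ge2\delta$. So $a_0\in\C(r+2\delta)^*$ in all cases, by (a). The second inequality at $x=v-\delta^\epsilon z$ now gives $\xi^\top z\le2d\,\delta^{\alpha-\epsilon}$, which is negligible.

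\smallskip\noindent\underline{\textit{Step 4: A rational supporting hyperplane near $v$.}} Let $\eta_1=(H\|z\|)^{-C_1}/2$. Its inverse is moderate, so $2\delta\le\eta_1$, and (a) gives $z\in\C(r-\eta_1)$. Take a cone $P_1$ of moderate height between $\C(r-\eta_1)$ and $\C(r)$. As $\xi\in P_1^*$, we can write $\xi=\sum_i\beta_ia_i$ with at most $d$ terms, where $\beta_i\ge0$ and the $a_i\in P_1^*$ are nonzero integer vectors of moderate norm. Each $a_i^\top z$ is a nonnegative integer, which leaves two cases.
\begin{itemize}
\item If $a_i^\top z\ge1$, then $\beta_i\le\xi^\top z$ is negligible.
\item If $a_i^\top z=0$, then $a_i$ is nonnegative on $\C(r-\eta_1)+\R z=\C(r+\eta_1)+\R z$. In particular $a_i^\top v\ge0$.
\end{itemize}
Since $\|\xi\|=1$, some $\beta_j$ has a moderate inverse, and this index falls in the second case. From $\sum_i\beta_ia_i^\top v=0$, it follows that $\beta_ja_j^\top v$ is negligible. Thus $a=a_j$ is a nonzero integer vector of moderate norm, $a\in\C(r+\eta_1)^*$, and $a^\top v$ is negligible.

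\smallskip\noindent\underline{\textit{Step 5: Conclusion.}} Let $\eta_2=\min\{\eta_1,(H\|a\|)^{-C_1}\}$. By (a), the face $F=\C(r')\cap a^\perp$ is the same for all $|r'-r|\le\eta_2$. By (P1), it has a moderate height $h_F$. Let $\eta_3=\min\{\eta_2,(Hh_F)^{-C_1}\}$, whose inverse is moderate. Take cones $P_-$ and $P_+$ of moderate height with
\[
\C(r-\eta_3)\subset P_-\subset\C(r-\eta_3/2),\qquad \C(r+\eta_3/2)\subset P_+\subset\C(r+\eta_3).
\]
Expand $v\in P_+$ on the integer generators of $P_+$. Those orthogonal to $a$ lie in $F$. The coefficients of the others add up to at most $a^\top v$. Hence $v=v_F+v'$ with $v_F\in F$ and $\|v'\|$ negligible, so that $\ell^\top v_F\ge1/2$. By Carath\'eodory's theorem, there are a nonzero integer vector $y\in F$ with $\|y\|\le h_F$ and a number $\beta>0$ with moderate inverse such that $v_F-\beta y\in F$.

The cone $P_-^*$ is generated by integer vectors $b$ of moderate norm, all nonnegative on $F\subset P_-$. If $b^\top y\ge1$, then $b^\top v\ge\beta-\|b\|\|v'\|>0$. If $b^\top y=0$, then $b$ is nonnegative on $\C(r-\eta_3)+\R y$. By (a), this cone equals $\C(r+\eta_3)+\R y$, which contains $v$. So $b^\top v\ge0$ in both cases. Therefore $v\in P_-\subset\C(r-\delta_*)$, as required.
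\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lock}]
By Lemma~\ref{lem:reg}, Lemma~\ref{lem:ind} applies to \eqref{eq:cone} for all large $H$. Every $r$ with $\dist(r,E)<H^{-C}$ belongs to $\mathcal B$. Letting $H\to\infty$ gives $|E|_s=0$ for every $s$, which is (i). Taking $s=1$ gives (ii). If $0<\delta\le1$ and $\delta<\dist(r,E)$, the circuits constructed for (P1) between $r-\delta$ and $r-\delta/2$ generate $\C(r)$. This is (iii).
\end{proof}

\subsection{Comparison with known locking results}

Theorem~\ref{th:lock} has the same type of conclusion as the result of \cite{bdch}. There the constraint is lexicographic, and the proof uses a multidimensional continued fraction algorithm adapted to it. Exceptional sets of dimension zero are also known for scalar rotation numbers \cite{laurent}. Here $R$ is arbitrary apart from its fading memory, and no description of the optimal sequences is needed.

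Property (P1) is the mode-sequence abstraction of \cite{lecorronc}, combined with the description of rotation sets by circuits \cite{ziemian}. On its own it allows the cone to change at every scale. The idea that entropy produces short cycles comes from Bressaud and Quas \cite{bq}, and selecting a scale by pigeonholing entropies is a standard device. The additional features of (P2) are that the surgery preserves the counts exactly, and that shortness is measured by an arbitrary integer functional instead of the period. These features make the induction possible.

\section{Optimal robust limit cycles for switched affine systems}

\subsection{System data}

Consider the system
\begin{equation}\label{eq:sys}
x^+=A_\sigma x+B_\sigma+w,\qquad \sigma\in\K,\qquad\|w\|\le\lambda,
\end{equation}
with $x\in\R^n$ and $\lambda\ge0$. The plant $\theta=(A_j,B_j)_{j\in\K}$ is constant and belongs to a nonempty compact set $\Theta$. A target $x_d$ is given, and $\mathbb B_r$ is the closed ball of radius $r$ around it. A \emph{schedule} is any map $\sigma:\mathbb N\to\K$. For $c\in\R^{K\times K}$, its loss is
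\[
J_c(\sigma)=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}c_{\sigma(t),\sigma(t+1)} .
\]
For instance, $c_{ij}=1$ for $i\ne j$ and $c_{ii}=0$ give the switching frequency. A schedule \emph{meets the tolerance} $r$ if an initial state can be chosen for each plant so that
\[
\limsup_{t\to\infty}\ \sup_{\theta\in\Theta,\,w}\|x(t)-x_d\|\le r .
\]
The tolerance is \emph{feasible} if some schedule meets it. When $\Theta$ is a single plant and $\lambda=0$, this definition covers the switching signal of any controller along any trajectory that approaches $\mathbb B_r$.

\subsection{Cycles, ripple and safe words}

For a word $u=u_0\cdots u_{k-1}$, let $A_u=A_{u_{k-1}}\cdots A_{u_0}$. A cycle is \emph{stable} if this product over one period is Schur for every plant in $\Theta$. For each plant and each disturbance, there is then a unique bounded solution on $\Z$, and it attracts all other solutions. For a fixed plant, the sets $\mathcal L_i$ of values of the bounded solutions at time $i$ satisfy $A_{\nu(i)}\mathcal L_i+B_{\nu(i)}+w\subset\mathcal L_{i+1}$. They form a robust limit cycle in the sense of \cite{serieye,seuret}.

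\begin{definition}
The \emph{ripple} $R(\nu)$ of a stable cycle is the least $r$ such that $\mathbb B_r$ contains all the sets $\mathcal L_i$ of all plants. For other cycles, $R(\nu)=\infty$.
\end{definition}

\begin{definition}
A word $u$ of length $k$ is \emph{$r$-safe} if each plant has an initial state $x_0$ such that, under $u$ and for every disturbance, $x_0,\dots,x_k\in\mathbb B_r$.
\end{definition}

Windows of an $r$-safe word are $r$-safe, and so are the windows of a cycle with $R(\nu)\le r$. Fix an upper bound $\bar r$ on the tolerances of interest.

\begin{assumption}\label{as:contr}
There is $m$ such that $\|A_u\|\le1/2$ for every plant in $\Theta$ and every $\bar r$-safe word $u$ of length $m$.
\end{assumption}

Only safe words are required to contract, so unstable modes are allowed.

\begin{lemma}\label{lem:cases}
Assumption~\ref{as:contr} holds in each of the following cases.
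\begin{itemize}
\item[(i)] $\lambda>0$, with $\Theta$ and $\bar r$ arbitrary.
\item[(ii)] Some $P\succ0$ satisfies $A_j^\top PA_j\prec P$ for all modes of all plants, with $\bar r$ arbitrary.
\item[(iii)] $\Theta$ is the single plant obtained by sampling $\dot x=F_\sigma x+f_\sigma$ with period $T_s$. Exactly one probability vector $\pi$ satisfies $\sum_j\pi_j(F_jx_d+f_j)=0$, the matrix $\bar F=\sum_j\pi_jF_j$ is Hurwitz, and $T_s$ and $\bar r$ are small enough.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Proof of (i):} This is the classical argument of Perron. Let $u$ be $\bar r$-safe of length $m$, and write $A_{t,s}=A_{u_{t-1}}\cdots A_{u_s}$, with $A_{t,t}=I$. As the disturbance varies, each coordinate of $x_t$ covers an interval. Its half-length is $\lambda$ times the sum over $s=1,\dots,t$ of the norms of the corresponding row of $A_{t,s}$, and it cannot exceed $\bar r$. Hence $\sum_{s=1}^t\|A_{t,s}\|\le n\bar r/\lambda$ for all $t\le m$, and
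\[
m\|A_{m,1}\|\le\sum_{s=1}^m\|A_{m,s}\|\|A_{s,1}\|\le(n\bar r/\lambda)^2 .
\]
As $\Theta$ is bounded, $\|A_u\|\le1/2$ for large $m$.

\textit{Proof of (ii):} By compactness, all modes contract uniformly in the norm defined by $P$.

\textit{Proof of (iii):} Choose $T$ with $\|\exp(T\bar F)\|<1/2$, and take $m=\lceil T/T_s\rceil$. Suppose that the assumption fails along a sequence with $T_s,\bar r\to0$. Along a subsequence, the mode indicators of the offending words converge weakly on $[0,T]$ to a probability vector $\pi(t)$. Their undisturbed safe trajectories converge uniformly to $x_d$. Hence $\sum_j\pi_j(t)(F_jx_d+f_j)=0$, and so $\pi(t)=\pi$ almost everywhere. The matrices $A_u$ then converge to $\exp(T\bar F)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:shadow}
Under Assumption~\ref{as:contr}, there are $\kappa_0,\kappa\ge1$ and $\rho\in(0,1)$ such that:
\begin{itemize}
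\item[(i)] $\|A_u\|\le\kappa_0\rho^k$ for every plant and every word $u$ of length $k$ whose $m$-windows are $\bar r$-safe;
\item[(ii)] if $k\ge m$, $r\le\bar r$, and all $k$-windows of a cycle $\nu$ are $r$-safe, then $R(\nu)\le r+\kappa\rho^k$.
\end{itemize}
In particular, the ripple has fading memory up to $\bar r$.
\end{lemma}

\begin{proof}
For (i), split $u$ into blocks of length $m$ and a remainder, and take $\rho=2^{-1/m}$. In (ii), item (i) shows that $\nu$ is stable and that its bounded solutions have norm at most $\kappa_0(\lambda+\max\|B_j\|)/(1-\rho)$. Compare such a solution on $[t-k,t]$ with the solution that has the same disturbance and starts from the safe initial state of this window. Their initial distance is bounded by a constant, so their final distance is at most $\kappa\rho^k$. The second solution ends in $\mathbb B_r$.
\end{proof}

\subsection{Model-based optimality of limit cycles}

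\begin{theorem}\label{th:model}
Let Assumption~\ref{as:contr} hold, which is always the case if $\lambda>0$. Then the exceptional set $E$ of the ripple satisfies items (i) and (ii) of Theorem~\ref{th:lock}. Moreover, there are constants $C,q$ with the following property. Let $r\in(0,\bar r)\setminus E$ be feasible, and let $\delta\in(0,1]$ with $\delta<\dist(r,E)$. Then there is a nonempty finite set $\mathcal N$ of stable cycles such that:
\begin{itemize}
\item[(i)] each $\nu\in\mathcal N$ has $N_\nu\le C\delta^{-q}$ and $R(\nu)\le r-\delta/2$, and meets the tolerance $r$ from every initial state;
\item[(ii)] for every $c\in\R^{K\times K}$,
\[
\inf\{J_c(\sigma):\ \sigma\text{ meets the tolerance }r\}=\min_{\nu\in\mathcal N}J_c(\nu).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{th:lock} applies by Lemma~\ref{lem:shadow}. Since $\bar r\in E$, we have $r+\delta<\bar r$. Let $\mathcal N$ consist of the circuits constructed for (P1) between $r-\delta$ and $r-\delta/2$. They satisfy the two bounds in (i), and Lemma~\ref{lem:shadow}(i) gives the claim on initial states. Their counts generate $\C(r+\delta)$. The entries of $g(\nu)$ add up to $N_\nu$, so the frequency vector of any cycle of ripple at most $r+\delta$ is a convex combination of those of $\mathcal N$. Hence
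\begin{equation}\label{eq:low}
R(\nu')\le r+\delta\quad\Longrightarrow\quad\mathcal N\ne\emptyset\ \text{ and }\ J_c(\nu')\ge\min_{\nu\in\mathcal N}J_c(\nu).
\end{equation}
Let $\sigma$ meet the tolerance $r$, and choose $k\ge m$ with $\kappa\rho^k\le\delta/2$. After a finite time, $\sigma$ is a walk in the graph of $(r+\delta/2)$-safe words of length $k$. By Lemma~\ref{lem:shadow}(ii), implication \eqref{eq:low} applies to every circuit of this graph. Splitting the walk into circuits and a bounded remainder gives $J_c(\sigma)\ge\min_{\nu\in\mathcal N}J_c(\nu)$.
\end{proof}

Some comments are in order. First, the set $\mathcal N$ does not depend on the loss. Second, the optimal loss is locally constant off $E$, so the trade-off between ripple and loss is a staircase whose steps have full measure. Third, by Theorem~\ref{th:lock}(ii), cycles of length at most $N$ are optimal for all losses at every feasible tolerance below $\bar r$, apart from a set of measure $O(N^{-\gamma/q})$.

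When $\lambda>0$, the theorem compares cycles with open-loop schedules only. A feedback law can react to the disturbance and may do better. The next section shows that it cannot when the noise is small and the undisturbed plant satisfies Assumption~\ref{as:contr}.

\section{Data-driven certification of optimality}

\subsection{Noisy data and consistent plants}

The true plant $\theta^\star=(A_j^\star,B_j^\star)_{j\in\K}$ is now unknown. As in \cite{seuret}, $p_j$ transitions of \eqref{eq:sys} are recorded in each mode $j$, so that
\[
X_j^+=[A_j^\star\ \ B_j^\star]Z_j+\omega_j,\qquad Z_j=\begin{bmatrix}X_j\\ \mathbf 1^\top\end{bmatrix},\qquad \omega_j\omega_j^\top\preceq p_j\lambda^2I .
\]

\begin{assumption}\label{as:rank}
Each matrix $Z_j$ has full row rank.
\end{assumption}

The consistent plants form the product $\Sigma$ of the sets
\[
\Sigma_j=\big\{[A\ \ B]:\ \|X_j^+-[A\ \ B]Z_j\|\le\lambda\sqrt{p_j}\big\}.
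\]
With $Z_j^\dagger$ the pseudoinverse, define the least-squares estimate and the \emph{data error} by
\[
[\hat A_j\ \ \hat B_j]=X_j^+Z_j^\dagger,\qquad e=\lambda\max_j\sqrt{p_j}\,\|Z_j^\dagger\| .
\]
Every element of $\Sigma_j$ is within $e$ of the estimate. Also $e\ge\lambda$, because the last row of $Z_j$ has norm $\sqrt{p_j}$. Since $\Sigma$ is compact, Theorem~\ref{th:model} applies to $\Theta=\Sigma$ at every noise level $\lambda>0$. The next problem asks for more.

\begin{problem}
Given the data, $r$ and $c$, find a cycle that keeps the steady state of every consistent plant in $\mathbb B_r$. Prove that no controller does so with a smaller loss, even if it knows the plant and the future disturbances.
\end{problem}

A word $u$ of length $k$ is called \emph{$r$-plausible} if there are $x_0,\dots,x_k\in\mathbb B_r$ with
\begin{equation}\label{eq:plaus}
\|x_{t+1}-\hat A_{u_t}x_t-\hat B_{u_t}\|\le e\,(2+\|x_d\|+r),\qquad 0\le t<k .
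\end{equation}
This is a convex feasibility problem. Let $\underline J_k$ be the least loss of a circuit in the graph of $r$-plausible words of length $k$, with $\underline J_k=\infty$ if there is no circuit.

For a cycle $\nu$, take $\mu\in(0,1)$, symmetric matrices $W_i$, vectors $\zeta_i$ and scalars $\chi_i$, indexed modulo $N_\nu$. The matrix introduced in \cite[Theorem 1]{seuret} is
\[
\Phi_i(A,B)=\begin{bmatrix}
(1-\mu)W_i&0&0&W_iA^\top\\
*&\mu-\chi_i\lambda^2&0&(A\zeta_i+B-\zeta_{i+1})^\top\\
*&*&\chi_iI&I\\
*&*&*&W_{i+1}
\end{bmatrix}.
\]

\begin{definition}
A \emph{certificate} consists of $k$, $\nu$, $\mu$ and $(W_i,\zeta_i,\chi_i)_i$ such that, for all $i$,
\begin{align}
&\Phi_i(A,B)\succ0\qquad\forall\,[A\ \ B]\in\Sigma_{\nu(i)},\label{c1}\\
&\|\zeta_i-x_d\|+\|W_i\|^{1/2}\le r,\label{c2}\\
&J_c(\nu)\le\underline J_k .\label{c3}
\end{align}
\end{definition}

For fixed $\mu$, condition \eqref{c1} is equivalent to an LMI in the data with one more scalar multiplier for each $i$. This is \cite[Lemma 1 and Theorem 2]{seuret}; see also \cite[Theorem 4.10]{waarde}. A certificate can therefore be checked by finitely many computations on the data.

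\subsection{Main result}

\begin{theorem}\label{th:data}
Let Assumption~\ref{as:rank} hold.
\begin{itemize}
\item[(i)] Suppose that a certificate exists. Under the schedule $\nu$, every trajectory of every plant in $\Sigma$ satisfies
\begin{equation}\label{eq:spec}
\limsup_{t\to\infty}\|x(t)-x_d\|\le r .
\end{equation}
Conversely, if a trajectory of a plant in $\Sigma$ satisfies \eqref{eq:spec}, then its switching signal $\sigma$, however generated, has $J_c(\sigma)\ge J_c(\nu)$.
\item[(ii)] Suppose that the undisturbed true plant satisfies Assumption~\ref{as:contr}, and let $E^\star$ be its exceptional set. There are $C^\star$ and $q$, depending only on $\theta^\star$, $x_d$ and $\bar r$, with the following property. Let $r\in(0,\bar r)\setminus E^\star$ be feasible for the undisturbed true plant, and let $\delta\in(0,1]$ with $\delta<\dist(r,E^\star)$. If $e\le\delta/C^\star$, then for every $c$ a certificate exists with $k\le C^\star\log(2/\delta)$ and $N_\nu\le C^\star\delta^{-q}$.
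\end{itemize}
\end{theorem}

\begin{proof}
\textit{Proof of (i):} By \eqref{c1}, $W_i\succ0$ and $\chi_i>0$. Put $V_i(x)=(x-\zeta_i)^\top W_i^{-1}(x-\zeta_i)$. As in \cite{seuret}, take the Schur complement of the last block of $\Phi_i$ and evaluate it at the vector $(W_i^{-1}(x-\zeta_i),1,w)$. In mode $\nu(i)$, this gives
\begin{equation}\label{eq:lyap}
V_{i+1}(x^+)\le(1-\mu)V_i(x)+\mu-\chi_i(\lambda^2-\|w\|^2)\le(1-\mu)V_i(x)+\mu .
\end{equation}
Hence $\limsup_tV_t(x(t))\le1$, and \eqref{c2} yields \eqref{eq:spec}.

Now consider any trajectory satisfying \eqref{eq:spec}. If a $k$-window occurs infinitely often in $\sigma$, the corresponding state segments have a limit point in $\mathbb B_r^{k+1}$. This limit point satisfies \eqref{eq:plaus}, since the model error at a state $x$ is at most $e(1+\|x\|)$ and $\lambda\le e$. So $\sigma$ is eventually a walk in the graph of plausible words. Splitting it into circuits gives $J_c(\sigma)\ge\underline J_k\ge J_c(\nu)$.

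\smallskip\textit{Proof of (ii):} In this part, safety and ripple refer to the undisturbed true plant, and constants depend only on $\theta^\star,x_d,\bar r$. Let $\nu$ minimize $J_c$ over the set $\mathcal N$ of Theorem~\ref{th:model}. Let $k\ge m$ be minimal with $\kappa\rho^k\le\delta/2$.

We first check \eqref{c3}. The states in \eqref{eq:plaus} form a trajectory of the true plant in $\mathbb B_r$ with disturbances of size $O(e)$. Removing these disturbances over $m$ consecutive steps moves the states by $O(e)$, which is at most $\delta$ if $C^\star$ is large. Thus all $m$-windows of a plausible word are $\bar r$-safe. By Lemma~\ref{lem:shadow}(i), removing the disturbances over the whole word also moves the states by $O(e)$, uniformly in $k$. So plausible words are $(r+\delta/2)$-safe. By Lemma~\ref{lem:shadow}(ii), all circuits of their graph have ripple at most $r+\delta$, and \eqref{eq:low} gives \eqref{c3}.

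It remains to satisfy \eqref{c1} and \eqref{c2}. Let $\zeta_i\in\mathbb B_{r-\delta/2}$ be the periodic solution of the undisturbed true plant under $\nu$. Put $\mu=1-\rho$. By Lemma~\ref{lem:shadow}(i), the equation
\[
\bar W_{i+1}=\rho^{-1}A^\star_{\nu(i)}\bar W_iA^{\star\top}_{\nu(i)}+2I
\]
has a periodic solution with $2I\preceq\bar W_i\preceq\bar wI$, where $\bar w=2\kappa_0^2/(1-\rho)$. For $0<\varepsilon\le\delta/(2\sqrt{\bar w})$, set $W_i=\varepsilon^2\bar W_i$ and $\chi_i=\varepsilon^{-2}$. Then \eqref{c2} holds. Congruence by $\operatorname{diag}(\varepsilon^{-1}I,1,\varepsilon I,\varepsilon^{-1}I)$ turns $\Phi_i(A,B)$ into
\[
\begin{bmatrix}
\rho\bar W_i&0&0&\bar W_iA^\top\\
*&\mu-\lambda^2/\varepsilon^2&0&\varepsilon^{-1}(A\zeta_i+B-\zeta_{i+1})^\top\\
*&*&I&I\\
*&*&*&\bar W_{i+1}
\end{bmatrix}.
\]
At the true plant and with $\lambda$ replaced by $0$, the Schur complement of the first three blocks equals $I$. In view of the bounds on $\bar W_i$, the least eigenvalue of the matrix is then bounded below by a positive constant. Restoring $\lambda$ and moving to any $[A\ \ B]\in\Sigma_{\nu(i)}$ changes the matrix by $O(e/\varepsilon)$, provided $e\le\varepsilon$. Hence \eqref{c1} holds when $e/\varepsilon$ is below a constant. The choice $\varepsilon=\delta/(2\sqrt{\bar w})$ concludes the proof.
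\end{proof}

The schedule $\nu$ requires a clock. It can be replaced by the min-switching law of \cite{serieye,seuret}, restricted to the indices that are compatible with the previous mode:
\begin{equation}\label{eq:law}
\sigma(t)=\nu(i_t),\qquad i_t\in\argmin_{i:\ \nu(i-1)=\sigma(t-1)}V_i(x(t)).
\end{equation}
At $t=0$, the minimum is taken over all $i$.

\begin{corollary}
Suppose that, in a certificate, the ellipsoids $\{V_i\le1\}$ that share the same value of $\nu(i-1)$ are pairwise disjoint. Then, under \eqref{eq:law}, every trajectory of every plant in $\Sigma$ satisfies \eqref{eq:spec} and has the optimal loss $J_c(\nu)$. For fixed $r$ and $c$ as in Theorem~\ref{th:data}(ii), such a certificate exists whenever $e$ is small enough.
\end{corollary}

\begin{proof}
The index $i_t+1$ is allowed at time $t+1$. By \eqref{eq:lyap},
\[
V_{i_{t+1}}(x(t+1))\le V_{i_t+1}(x(t+1))\le(1-\mu)V_{i_t}(x(t))+\mu .
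\]
The first two quantities thus have upper limit at most $1$, which gives \eqref{eq:spec}. Disjoint ellipsoids remain disjoint after a slight enlargement, so $i_{t+1}=i_t+1$ for large $t$. Hence $\sigma$ is eventually a shift of $\nu$.

For the last claim, take a shortest cycle among the optimal cycles of ripple at most $r-\delta/2$. Suppose that $\zeta_i=\zeta_j$ and $\nu(i-1)=\nu(j-1)$ for two distinct indices. Cutting at $i$ and $j$ gives two shorter cycles whose counts add up to $g(\nu)$. Both have periodic solutions in $\mathbb B_{r-\delta/2}$, so their ripple is at most $r-\delta/2$ by Lemma~\ref{lem:shadow}. One of them has loss at most $J_c(\nu)$, a contradiction. The relevant centers are therefore distinct, and it suffices to reduce $\varepsilon$ in the previous proof.
\end{proof}

\section{Optimization of the cycle}

The optimal cycle can be found without enumerating cycles. For trial values of $\delta$, $k$ and $\mu$, proceed as follows.
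\begin{enumerate}
\item Compute a circuit $\nu$ of least loss in the graph of $(r-\delta/2)$-plausible words of length $k$, using Karp's algorithm \cite{karp}.
\item Compute $\underline J_k$ in the same way and test \eqref{c3}.
\item Solve \eqref{c1} with the convex constraints $\|\zeta_i-x_d\|\le r-\delta/4$ and $W_i\preceq(\delta/4)^2I$.
\end{enumerate}
Any success produces a certificate. Combining a minimum mean cycle of an abstraction with a verification of that cycle follows an idea used for event-triggered control in \cite{gleizer}. Here Theorem~\ref{th:lock} guarantees success.

Indeed, take the hypotheses of Theorem~\ref{th:data}(ii) with $C^\star$ enlarged, $\mu=1-\rho$, and $k\ge m$ such that $\kappa\rho^k\le\delta/8$. The graph of step~1 contains the cycles of $\mathcal N$ as closed walks. By the argument used for \eqref{c3}, its circuits have ripple at most $r-\delta/4$. The computed cycle is therefore optimal and passes step~2. The construction of $W_i$ applies to it with $\varepsilon=\delta/(4\sqrt{\bar w})$, so step~3 is feasible.

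\begin{remark}
For a fixed plant and the least such $k$, the graphs and the LMIs have size polynomial in $1/\delta$. By Theorem~\ref{th:lock}(ii), the feasible tolerances below $\bar r$ that have no certificate at data error $e$ form a set of measure $O(e^\gamma)$. The exponents depend on the plant, and those given by the proofs are far from practical values.
\end{remark}

\section{Examples}

\subsection{The exceptional set can be uncountable}

This is the classical Sturmian staircase. Let $n=1$, $\lambda=0$, $x_d=0$ and $\bar r=1$. The two modes are $x^+=x/2$ and $x^+=(x+1)/2$, and the loss is the fraction of time spent in the first mode. The steady state is $x(t)=\sum_{k\ge1}2^{-k-1}n_k(t)$, where $n_k(t)$ counts the uses of the second mode during the last $k$ steps. Define the strictly increasing function
\[
\varphi(\alpha)=\sum_{k\ge1}2^{-k-1}\lceil k\alpha\rceil,\qquad\alpha\in[0,1].
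\]
The schedule that uses the second mode when $\lfloor(t+1)\alpha\rfloor>\lfloor t\alpha\rfloor$ has $n_k(t)\le\lceil k\alpha\rceil$. It meets the tolerance $\varphi(\alpha)$ with loss $1-\alpha$.

Now let a cycle use the second mode with frequency $\beta$. At a time where the cumulative number of uses minus $\beta t$ is maximal, $n_k(t)\ge\lceil k\beta\rceil$ for all $k$. Its ripple is thus at least $\varphi(\beta)$. If $\alpha$ is irrational, every cycle that meets the tolerance $\varphi(\alpha)$ has $\beta<\alpha$, so no cycle is optimal. The set $E$ therefore contains all these values of $\varphi$.

On the other hand, $\varphi$ jumps from $2/3$ to $5/6$ at $\alpha=1/2$. By Theorem~\ref{th:model}, applied at tolerances just below $5/6$, the alternating cycle is optimal among all controllers for every $r\in[2/3,5/6)$.

\subsection{The contraction assumption cannot be dropped}

Let $n=1$, $\lambda=0$ and $x_d=0$, with modes $x^+=x+1$ and $x^+=x-\sqrt2$. Using the first mode exactly when $x\le0$ keeps the state in $[-\sqrt2,1]$, so every $r\ge\sqrt2$ is feasible. However, each cycle has a nonzero drift per period and meets no tolerance.

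\section{Conclusion}

A locking theorem has been proved for constraints with exponentially fading memory, and applied to the minimization of switching losses under a ripple constraint. When the admissible mode sequences contract, finitely many limit cycles attain the optimum over all schedules, at every feasible tolerance outside a closed set of Hausdorff dimension zero. If the undisturbed plant has this contraction property and the data are accurate enough, a finite computation certifies optimality among all controllers.

Three questions are not settled here: losses that depend on the state, the comparison with feedback under large disturbances, and the smallest feasible tolerance, which is itself exceptional.

\end{document}
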